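# Solving rank-one semidefinite programs in finitely many augmented Lagrangian steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the augmented Lagrangian method (ALM), with the unit-diagonal constraint kept in its subproblems, reaches a rank-one solution of a semidefinite program in finitely many iterations. The question is prompted by the solver ManiSDP, whose rank collapses and whose KKT residue abruptly falls to machine precision on moment relaxations of binary quadratic programs. Assuming strict complementarity and exactly solved subproblems, we show that the classical multiplier step is critical. If it is lengthened by any factor in $(1,2]$, a fixed large penalty yields an exact KKT point in $O(n\kappa\log 2\kappa)$ iterations, where $n$ is the matrix dimension and $\kappa$ a condition number. If it is shortened, the method terminates only when started at a dual solution. With the classical step, the residue either decreases quadratically from the start or has an exact asymptotic rate and never vanishes. For binary quadratic programs and large penalties, the second case is generic. On an open set of such programs, every classical iterate has rank about $n/2$, although the unique solution has rank one.

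## 1. Introduction

This paper concerns semidefinite programs (SDPs) of the form

$$
\inf_{X\in\mathcal M}\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\qquad \mathcal M:=\{X\in\mathbb S_n\mid X\succeq0,\ \operatorname{diag}(X)=\mathbf 1\},\tag{SDP}
$$

where $\mathbb S_n$ is the space of symmetric $n\times n$ matrices, $n\ge2$, and $\mathcal A:\mathbb S_n\to\mathbb R^m$ is linear. We assume that there is a strictly complementary solution of rank one.

**Assumption 1.1.** There are $v\in\{\pm1\}^n$, $y^\star\in\mathbb R^m$ and $z^\star\in\mathbb R^n$ such that $\mathcal A(vv^\intercal)=b$ and $C-\mathcal A^*(y^\star)-\operatorname{Diag}(z^\star)$ is positive semidefinite with kernel $\mathbb Rv$.

The main examples are tight second-order moment relaxations of binary quadratic programs (BQPs). The solver ManiSDP of Wang and Hu [15] treats them by an ALM that penalizes $\mathcal A(X)=b$ and keeps $X\in\mathcal M$ through a Burer–Monteiro factorization. Its idealized form is the case $\rho=1$ of the following method.

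> **Algorithm 1** (exact ALM with step length $\rho\in(0,2]$).
> Given $y^0\in\mathbb R^m$ and penalties $\sigma_k\ge\sigma_{\min}>0$, repeat for $k=0,1,\dots$:
> 1. Choose $X^{k+1}\in\arg\min_{X\in\mathcal M}\ \langle C,X\rangle-\langle y^k,\mathcal A(X)-b\rangle+\frac{\sigma_k}2\|\mathcal A(X)-b\|^2$.
> 2. Set $r^{k+1}=\mathcal A(X^{k+1})-b$ and $y^{k+1}=y^k-\rho\sigma_kr^{k+1}$.

The BQP experiments in [15, Section 6.3] end abruptly. With 30 variables, the KKT residue decreases steadily from $10^{-2.6}$ to $10^{-4.8}$ and then drops to $10^{-13.5}$ in one iteration. With 60 variables, the factorization size climbs to 184 and then falls to 2. This looks like finite termination, which is unusual for a nonpolyhedral problem. We therefore ask: *does Algorithm 1 terminate finitely, and does the rank of its iterates have to come down?*

**Related literature.** The closest work is that of Wang, Hu and Xia [16], who call the drop *residue diving*. They prove that the next iterate is exact once the multiplier lies near a strictly complementary one. They also prove rank identification when the limit is strictly complementary. For subproblems over the semidefinite cone, Ding, Lu and Yang [4] prove that low rank is inherited near a strictly complementary multiplier, and they give individual subproblems of high rank when this hypothesis fails. These results do not decide whether the iteration enters the favorable region.

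Upper bounds on the convergence rate of the ALM are proved in [3, 12]. Kang [9] proves eventual linear convergence of splitting methods on exact Boolean moment relaxations, and reports limits that are not strictly complementary. Ding and Yang [5] obtain a strictly complementary limit by using a log-determinant kernel.

The ALM is a proximal point method on the dual [14], and its relaxed form is analyzed in [6]. The usual criterion for finite termination requires linear growth away from the solution set [7], which is not available here. The idea that overshooting gives termination on a set with interior is due to Motzkin and Schoenberg [13], and was developed for projection-type methods in [2, 8, 10]. In our setting the dual solution set has interior because $vv^\intercal$ is a vertex of $\mathcal M$ [11]. This is where keeping the unit diagonal in the subproblem matters.

**Contributions.** We answer both questions. In this summary, $y^0$ is not already dual optimal.

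- For every $\rho\in(1,2]$ and all penalties above an explicit threshold, Algorithm 1 finds an exact KKT point within an explicit number of iterations (Theorem 3.1).
- For $\rho<1$ it never terminates. For $\rho\le1$ its limit is never strictly complementary (Proposition 4.1).
- For $\rho=1$, a long linear phase cannot be followed by a dive. Either the residue decreases quadratically from the start, or the method never terminates and $\|r^{k+1}\|/\|r^k\|\sim\mu/(\mu+\sigma_k)$ for some $\mu>0$ (Theorem 4.2). For BQPs, the second case holds for almost all data once $\sigma_0$ is large (Theorem 5.1).
- On an open set of BQPs, with $\rho=1$ and $y^0=0$, every subproblem has a unique minimizer, and its rank is $(\frac12-o(1))n$ (Theorem 5.3).

Unlike the results of [4, 16], these statements assume nothing about where the iterates go. They show that the exact classical method does not enter the locking region of [16] from outside, and that a longer step removes the need for a localization hypothesis.

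Section 2 collects basic estimates. Sections 3 and 4 treat $\rho>1$ and $\rho\le1$, respectively. Section 5 specializes to BQPs, and Section 6 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the entrywise product. A symmetric matrix is *hollow* if its diagonal is zero. Put $J=\mathbf 1\mathbf 1^\intercal$ and $\Pi=I-J/n$. After conjugating the data by $\operatorname{Diag}(v)$, we may take $v=\mathbf 1$. Define $r(X)=\mathcal A(X)-b=\mathcal A(X-J)$ and

$$
Z(y):=C-\mathcal A^*(y)-\operatorname{Diag}\big((C-\mathcal A^*(y))\mathbf 1\big).
$$

Then $Z(y)\mathbf 1=0$, and $Z(y^\star)$ is the matrix in Assumption 1.1. For $X\in\mathcal M$,

$$
\langle Z(y),X\rangle=\langle C,X-J\rangle-\langle y,r(X)\rangle.\tag{2.1}
$$

The dual solution set and the duality gap are

$$
K:=\{y\mid Z(y)\succeq0\},\qquad\varphi(y):=\max_{X\in\mathcal M}-\langle Z(y),X\rangle .
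$$

The function $\varphi$ is nonnegative and vanishes on $K$.

Let $\lambda>0$ be the second smallest eigenvalue of $Z(y^\star)$, and let $\ell>0$ be a Lipschitz constant of $Z$ in the spectral norm. The ball of radius $\delta:=\lambda/\ell$ about $y^\star$ lies in $K$. Fix $R\ge\max\{\delta,\|y^0-y^\star\|\}$ and set

$$
\kappa:=\frac R\delta\ge1,\qquad\zeta:=\max_{\|y-y^\star\|\le R}\|Z(y)\|_2,\qquad\Omega:=\frac{2\zeta R^2}{\lambda^2}.
$$

For $X\in\mathcal M$ let $\tau=\tau(X):=\langle\Pi,X\rangle$, which vanishes only at $X=J$. Put $s=X\mathbf 1/\sqrt{\mathbf 1^\intercal X\mathbf 1}$, with $s=0$ if $X\mathbf 1=0$. Then

$$
X=ss^\intercal+G,\quad G\succeq0,\quad\operatorname{Tr}G\le\tau,\qquad w:=\mathbf 1-s\ge0,\quad\mathbf 1^\intercal w\le\tau.\tag{2.2}
$$

Indeed, $G\succeq0$ by the Cauchy–Schwarz inequality, $G\mathbf 1=0$, and $\mathbf 1^\intercal s=\sqrt{n(n-\tau)}\ge n-\tau$.

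We call $(y,X)$ an *optimal pair* if $\|y-y^\star\|\le R$ and $X$ minimizes $\langle Z(y),\cdot\rangle$ on $\mathcal M$. For such a pair, $r=r(X)$ and any $y'$, (2.1) gives

$$
\langle r,y-y'\rangle=\varphi(y)+\langle Z(y'),X\rangle\ge\varphi(y)-\varphi(y').\tag{2.3}
$$

In particular, $\langle r,y-y'\rangle\ge0$ for $y'\in K$.

**Lemma 2.1.** *Let $(y,X)$ be an optimal pair. There is $S=Z(y)+\operatorname{Diag}(z)\succeq0$ with $Ss=0$ and $SG=0$, and*

1. *$\varphi(y)=\mathbf 1^\intercal z=\mathbf 1^\intercal S\mathbf 1=w^\intercal Sw$;*
2. *$\langle r,y-y^\star\rangle\ge\max\{\lambda\tau,\delta\|r\|\}$, and hence $\tau\le R\|r\|/\lambda$;*
3. *$\|z\|_\infty\le2\zeta\tau$, and hence $Z(y)\succeq-2\zeta\tau\Pi$;*
4. *$\varphi(y)\le\Omega\|r\|^2$ and $\operatorname{dist}(y,K)\le\Omega\|r\|$.*

*Proof.* Since $I\in\mathcal M$, the KKT conditions give $S\succeq0$ of this form with $SX=0$. Part 1 follows from $\langle S,X\rangle=0$, $S\mathbf 1=z$ and $Ss=0$. For part 2, use (2.3) with $y'=y^\star$ and, if $r\ne0$, with $y'=y^\star+\delta r/\|r\|$.

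If $\tau\le\frac12$, then $s_i\ge\frac12$, and $Ss=0$ reads $z_is_i=(Z(y)w)_i$. Thus $|z_i|\le2\zeta\tau$. If $\tau>\frac12$, write $X=YY^\intercal$, where $Y$ has unit rows. Then

$$
|z_i|=|(Z(y)X)_{ii}|\le\|Z(y)\Pi Y\|\le\zeta\sqrt\tau\le2\zeta\tau .
$$

As $Z(y)=\Pi Z(y)\Pi$, part 3 follows.

Finally, $\varphi(y)=w^\intercal z\le2\zeta\tau^2$, and $(1-t)y+ty^\star\in K$ for $t=2\zeta\tau/(\lambda+2\zeta\tau)$. Part 2 now yields part 4. ∎

**Lemma 2.2.** *In Algorithm 1, put $\hat y^{k+1}=y^k-\sigma_kr^{k+1}$. Then $(\hat y^{k+1},X^{k+1})$ is an optimal pair, and for all $y\in K$,*

$$
\|y^{k+1}-y\|\le\|y^k-y\|,\qquad\|\hat y^{k+1}-y\|^2+\sigma_k^2\|r^{k+1}\|^2\le\|y^k-y\|^2.\tag{2.4}
$$

*Moreover, $X^k\to J$ and $y^k\to y^\infty\in K$. With $e_k:=\|y^k-y^\infty\|$,*

$$
\rho\sum_{j\ge k}\sigma_j\|r^{j+1}\|\le\kappa e_k,\qquad\rho\sum_{j\ge k}\sigma_j\tau(X^{j+1})\le\frac{Re_k}\lambda.\tag{2.5}
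$$

*Finally, $y^k\in K\iff r^{k+1}=0\iff X^{k+1}=J$.*

*Proof.* The gradient of the subproblem at $X^{k+1}$ is $C-\mathcal A^*(\hat y^{k+1})$. Hence $X^{k+1}$ minimizes $\langle Z(\hat y^{k+1}),\cdot\rangle$ on $\mathcal M$, which is all that (2.3) uses. For $y\in K$,

$$
\|y^k-y\|^2-\|y^{k+1}-y\|^2=2\rho\sigma_k\langle r^{k+1},\hat y^{k+1}-y\rangle+\rho(2-\rho)\sigma_k^2\|r^{k+1}\|^2,
$$

and both terms on the right are nonnegative. This identity and its case $\rho=1$ give (2.4). In particular, $\|\hat y^{k+1}-y^\star\|\le R$.

Take $y=y^\star$, apply Lemma 2.1(2), and sum over $k$. This shows that $\sum_j\sigma_j\|r^{j+1}\|<\infty$. Thus $y^k$ converges and $r^k\to0$. Lemma 2.1 then gives $X^k\to J$ and $y^\infty\in K$. Summing only over $j\ge k$ gives (2.5), because $\|y^k-y^\star\|^2-\|y^\infty-y^\star\|^2\le2Re_k$.

If $y^k\in K$, then (2.4) with $y=y^k$ gives $r^{k+1}=0$. The remaining implications follow from $r(J)=0$ and Lemma 2.1(2), (4). ∎

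We say that Algorithm 1 *terminates* if $y^k\in K$ for some $k$. Then $(X^{k+1},y^{k+1},Z(y^{k+1}))$ is an exact KKT point and the iteration stays there. This is the locking mechanism of [16].

## 3. Finite termination with an over-relaxed step

Near a smooth point of the boundary of $K$, one expects a long step to cross into $K$. At singular points, the iterates might instead bounce forever between different parts of the boundary. We show that bouncing can persist only at distances comparable to an eigenvalue of $Z(y^\infty)$.

**Theorem 3.1.** *Let $1<\rho\le2$ and $\sigma_k\ge48\kappa^2\Omega/(\rho-1)^2$ for all $k$. Then $y^N\in K$ and $X^{N+1}=J$ for some*

$$
N\le36\,n\kappa\log_2\frac{6\kappa}{\rho-1}.
$$

Throughout this section these hypotheses hold, and we put

$$
\theta:=\frac{\rho-1}{4\kappa}\le\frac14,\qquad\Gamma:=\frac{8\kappa}{\theta^2},\qquad\text{so that}\quad\sigma_k\ge\frac{3\Omega}{\theta^2}.
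$$

We attach the subscript $j$ to the objects $\hat y,X,r,\tau,w,G,S$ of the pair $(\hat y^{j+1},X^{j+1})$, and write $Z_\infty=Z(y^\infty)$. By (2.4), $e_k$ is nonincreasing, $\|\hat y_j-y^\infty\|\le e_j$, and $\sigma_j\|r_j\|\le e_j$. Two lemmas prepare the proof.

**Lemma 3.2.** *With $T=\lfloor6\kappa\rfloor$, we have $e_{k+T}\le e_k/2$ for all $k$.*

*Proof.* Applying (2.4) to the point of $K$ nearest to $y^j$ gives $e_j\le2\operatorname{dist}(y^j,K)$. By Lemma 2.1(4),

$$
e_j\le2(\sigma_j+\Omega)\|r_j\|\le3\sigma_j\|r_j\| .
$$

Hence $(T+1)e_{k+T}\le\sum_{j\ge k}e_j\le3\kappa e_k$ by (2.5). ∎

**Lemma 3.3.** *If $0<e_k\le\delta/2$, then $Z_\infty$ has an eigenvalue in $(\varepsilon/\Gamma,\varepsilon\Gamma)$, where $\varepsilon=2\ell e_k$.*

*Proof.* Suppose that there is no such eigenvalue. We first show that $\hat y_k$ is much closer to $y^\infty$ than $y^k$ is. Put $\xi=\theta^2\ell e_k/\kappa$. For $j\ge k$, Lemma 2.1 gives

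$$
\zeta\tau_j\le\frac{\zeta Re_k}{\lambda\sigma_j}\le\frac\xi6,\qquad\|S_j-Z_\infty\|_2\le\ell e_k+2\zeta\tau_j\le\varepsilon .
$$

Since $S_jG_j=0$, we get $\langle Z_\infty^2,G_j\rangle\le\varepsilon^2\operatorname{Tr}G_j$. The spectral gap gives $Z_\infty\preceq(\varepsilon/\Gamma)I+Z_\infty^2/(\varepsilon\Gamma)$. Therefore, by (2.2),

$$
\langle Z_\infty,X_j\rangle=w_j^\intercal Z_\infty w_j+\langle Z_\infty,G_j\rangle\le\zeta\tau_j^2+\frac{2\varepsilon}\Gamma\tau_j\le\Big(\frac16+\frac12\Big)\xi\tau_j .
$$

Lemma 2.1(3) also gives $-\langle Z(\hat y_k),X_j\rangle\le2\zeta\tau_k\tau_j\le\xi\tau_j/3$. Adding the two bounds and using (2.1), we obtain

$$
\langle r_j,\hat y_k-y^\infty\rangle\le\xi\tau_j\qquad(j\ge k).
$$

Now $\langle r_k,\hat y_k-y^\infty\rangle\ge0$ and $y^k-y^\infty=\rho\sum_{j\ge k}\sigma_jr_j$. By (2.5),

$$
\|\hat y_k-y^\infty\|^2\le\langle y^k-y^\infty,\hat y_k-y^\infty\rangle\le\xi\,\frac{Re_k}\lambda=\theta^2e_k^2.\tag{3.1}
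$$

In particular, $\sigma_k\|r_k\|\ge(1-\theta)e_k$.

We next show that the step overshoots the limit. Put $u=y^\infty-y^\star$, so $\|u\|\le R$. For $j\ge k$, Lemma 2.1(2) gives

$$
\langle r_j,u\rangle=\langle r_j,\hat y_j-y^\star\rangle-\langle r_j,\hat y_j-y^\infty\rangle\ge(\delta-e_k)\|r_j\|\ge\tfrac\delta2\|r_j\| .
$$

Summing over $j>k$ with weights $\rho\sigma_j$ shows that $\langle y^{k+1}-y^\infty,u\rangle\ge0$. On the other hand, $y^{k+1}=\hat y_k-(\rho-1)\sigma_kr_k$ and $(\rho-1)\delta=4\theta R$. So (3.1) yields

$$
\langle y^{k+1}-y^\infty,u\rangle\le\theta Re_k-2\theta R(1-\theta)e_k<0,
$$

a contradiction. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, each positive $e_k$ lies in $(\delta/2,2R]$ or in an interval $\big(\lambda_i/(2\ell\Gamma),\lambda_i\Gamma/(2\ell)\big)$, where $\lambda_i$ is a positive eigenvalue of $Z_\infty$. There are at most $n$ intervals, and the ratio of the endpoints of each is at most $\Gamma^2$. By Lemma 3.2, each contains $e_k$ for at most $T\lceil2\log_2\Gamma\rceil$ indices $k$. Since $\Gamma=128\kappa^3/(\rho-1)^2$, we have $\lceil2\log_2\Gamma\rceil\le6\log_2(6\kappa/(\rho-1))$. Hence $e_N=0$ for some $N$ within the stated bound, and Lemma 2.2 finishes the proof. ∎

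**Remark 3.4.** The constants need not be known in advance. If $\sigma_k\to\infty$, the theorem applies from some index on with the same $R$. The method then terminates for every $y^0$ and every $\rho\in(1,2]$.

## 4. The classical step

### 4.1. Loss of strict complementarity

**Proposition 4.1.** *Let $y^0\notin K$. If $\rho<1$, Algorithm 1 does not terminate. If $\rho\le1$, neither $y^\infty$ nor any $y^k$ lies in the interior of $K$. In particular, $\operatorname{rank}Z(y^\infty)\le n-2$.*

*Proof.* Suppose that $y^k\notin K$, so $r:=r^{k+1}\ne0$. By (2.3),

$$
\varphi(y^{k+1}+tr)\ge\big((1-\rho)\sigma_k+t\big)\|r\|^2 .
$$

Taking $t=0$ shows that $y^{k+1}\notin K$ if $\rho<1$. Taking $t>0$ shows that $y^{k+1}\notin\operatorname{int}K$ if $\rho\le1$. Once the sequence is in $K$, it is constant. So it stays in the closed set $\mathbb R^m\setminus\operatorname{int}K$. Finally, every $y\in K$ with $\operatorname{rank}Z(y)=n-1$ is an interior point. ∎

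### 4.2. A dichotomy for the residue

For $\rho=1$ the method could still land on the boundary of $K$. The next theorem restricts how this can happen. In this subsection, all constants, including those in $O(\cdot)$, depend only on $C,\mathcal A,y^\star$ and $R$.

**Theorem 4.2.** *There is a constant $c$ such that every run of Algorithm 1 with $\rho=1$ satisfies exactly one of the following.*

*(a) $\sigma_k\|r^{k+1}\|\le c\|r^k\|^2$ for all $k\ge1$.*

*(b) The run does not terminate, and there is $\mu>0$ such that*

$$
\lim_{k\to\infty}(\mu+\sigma_k)\frac{\|r^{k+1}\|}{\|r^k\|}=\mu .
$$

Thus a single iteration that violates (a) rules out termination for the rest of the run, whatever penalties are used later.

Since $\rho=1$, each $(y^k,X^k)$ with $k\ge1$ is an optimal pair. For $r^k\ne0$ define

$$
\omega_k:=\sqrt{\varphi(y^k)}\big/\|r^k\|\in[0,\sqrt\Omega].
$$

We show that $\omega_k$ is almost nondecreasing. The argument is modeled on the monotonicity of the Dirichlet quotient in backward uniqueness for parabolic equations [1]. Linearity is replaced here by a dilation of $\mathcal M$ about its vertex $J$.

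**Lemma 4.3.** *There is a constant $c_0$ with the following property. For every optimal pair $(y,X)$, every $y'$, and every $t\ge0$ with $\max\{1,t\}\|r\|\le1/(2c_0)$,*

$$
\varphi(y')\ge\varphi(y)+t\langle y'-y,r\rangle-(t-1)^2\Big(\sqrt{\varphi(y)}+c_0t\|r\|^2\Big)^2-c_0t|t-1|\,\|r\|^2\|y'-y\| .
$$

*Proof.* Take $c_0\ge R/\lambda$, so that $\max\{1,t\}\tau\le\frac12$. With the square root taken entrywise, put

$$
s_t=\sqrt{\mathbf 1-t\operatorname{diag}(G)},\qquad X_t=s_ts_t^\intercal+tG\in\mathcal M .
$$

Then $X_0=J$ and $X_1=X$. On $[0,\max\{1,t\}]$, the second derivatives of both curves are $O(\tau^2)=O(\|r\|^2)$. The error formula for linear interpolation at $0$ and $1$ gives

$$
s_t=(1-t)\mathbf 1+ts+O(t|t-1|\,\|r\|^2),\qquad r(X_t)=tr+O(t|t-1|\,\|r\|^2).
$$

By (2.1) and Lemma 2.1,

$$
\varphi(y')\ge-\langle Z(y'),X_t\rangle=\varphi(y)-\|S^{1/2}s_t\|^2+\langle y'-y,r(X_t)\rangle .
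$$

It remains to use $S^{1/2}s=0$, $\|S^{1/2}\mathbf 1\|^2=\varphi(y)$ and $\|S\|_2\le2\zeta$, and to enlarge $c_0$. ∎

**Lemma 4.4.** *There is a constant $c_1$ such that $\omega_l^2\ge\omega_k^2-c_1\|r^k\|$ whenever $1\le k\le l$ and $r^l\ne0$.*

*Proof.* Consider one step with $r^{k+1}\neq0$. Write $\eta=\|r^k\|$, $\eta'=\|r^{k+1}\|$, $\omega=\omega_k$, $\omega'=\omega_{k+1}$, $\sigma=\sigma_k$ and

$$
\Delta=\varphi(y^k)-\varphi(y^{k+1})=\omega^2\eta^2-\omega'^2\eta'^2 .
$$

Two applications of (2.3) give $\sigma\eta'^2\le\Delta\le\sigma\eta\eta'$. So both $\|r^k\|$ and $\varphi(y^k)$ are nonincreasing. If $\eta\ge1/(2c_0)$, the lemma holds with any $c_1\ge2c_0\Omega$. Assume therefore that $\eta<1/(2c_0)$.

We have $\eta'<\eta$. Otherwise $\Delta=\sigma\eta^2$, and Lemma 4.3 with $y=y^{k+1}$, $y'=y^k$ and $t\downarrow1$ would give $c_0\eta\ge1$.

Now apply Lemma 4.3 with $(y,y',t)=(y^{k+1},y^k,\eta/\eta')$ and with $(y^k,y^{k+1},\eta'/\eta)$. This gives

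$$
\sigma\eta\eta'\big(1-c_0(\eta-\eta')\big)\le\Delta+(\eta-\eta')^2(\omega'+c_0\eta)^2,\tag{4.1}
$$

$$
\sigma\eta'^2\big(1+c_0(\eta-\eta')\big)\ge\Delta-(\eta-\eta')^2(\omega+c_0\eta')^2.\tag{4.2}
$$

Subtract $\eta$ times (4.2) from $\eta'$ times (4.1), and divide by $\eta\eta'(\eta-\eta')$. Since

$$
\Delta-(\eta-\eta')(\eta\omega^2+\eta'\omega'^2)=\eta\eta'(\omega^2-\omega'^2),
$$

the result is

$$
\omega^2-\omega'^2\le2c_0\sigma\eta'+(\eta-\eta')\big(2c_0(\omega+\omega')+c_0^2(\eta+\eta')\big).
$$

Moreover, (4.1) implies

$$
\sigma\eta'\le\frac{2\Delta}\eta+O(\eta-\eta')\le4\sqrt\Omega\Big(\sqrt{\varphi(y^k)}-\sqrt{\varphi(y^{k+1})}\Big)+O(\eta-\eta').
$$

These bounds telescope over the steps $k,\dots,l-1$. Hence $\omega_k^2-\omega_l^2\le O\big(\sqrt{\varphi(y^k)}+\|r^k\|\big)=O(\|r^k\|)$. ∎

*Proof of Theorem 4.2.* Suppose first that $\omega_k^2\le c_1\|r^k\|$ whenever $r^k\ne0$. We verify (a), and may assume that $\eta'>0$. If $\eta<1/(2c_0)$, then (4.1) gives

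$$
\sigma\eta'\le2\eta\big(\omega^2+(\omega'+c_0\eta)^2\big)=O(\eta^2).
$$

Otherwise (2.4) gives $\sigma\eta'\le R\le4c_0^2R\eta^2$.

Suppose instead that

$$
\omega_k^2>c_1\|r^k\|\quad\text{for some }k\ge1.\tag{4.3}
$$

If $l\ge k$ and $r^l\ne0$, then $\omega_l>0$ by Lemma 4.4. So $y^l\notin K$ and $r^{l+1}\ne0$. By induction, the run does not terminate. Since $r^l\to0$, Lemma 4.4 also shows that $\omega_l^2$ converges to a positive limit, which we call $\mu/2$.

Put $t_k=\|r^{k+1}\|/\|r^k\|$. Dividing (4.1) by $\eta^2$ and (4.2) by $\eta\eta'$, we obtain

$$
(1-o(1))\sigma_kt_k\le\tfrac\mu2\big(1-t_k^2+(1-t_k)^2\big)+o(1),
$$

$$
(1+o(1))\sigma_kt_k\ge2\omega_k^2-t_k(\omega_k^2+\omega_{k+1}^2)-o(1).
$$

Both right-hand sides equal $\mu(1-t_k)+o(1)$, which proves (b).

Finally, in case (b) the numbers $\sigma_kt_k$ stay away from zero, so (a) fails. ∎

## 5. Binary quadratic programs

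Let $q\ge2$ and put $x_0=1$. Up to an additive constant, a BQP in $q$ variables reads

$$
\min_{x_1,\dots,x_q\in\{\pm1\}}\ \sum_{0\le i<j\le q}a_{ij}(1-x_ix_j).\tag{BQP}
$$

Its second-order moment matrix is indexed by the set $\mathcal I$ consisting of $\emptyset$ and the pairs in $\{0,\dots,q\}$. Thus $n=1+q(q+1)/2$. Let $\mathcal H$ be the space of matrices whose $(\alpha,\beta)$ entry depends only on the symmetric difference $\alpha\triangle\beta$.

The moment relaxation is an instance of (SDP) with two properties:

- A matrix with unit diagonal satisfies $\mathcal A(X)=b$ if and only if it lies in $\mathcal H$.
- The cost $C=C(a)$ is linear in $a$, and $\langle C(a),F\rangle=-\sum_{\alpha\ne\emptyset}a_\alpha F_{\emptyset\alpha}$ for hollow $F\in\mathcal H$.

We write $Z_a$ and $K_a$ to show the dependence on $a$. For hollow $W$, and for $G\in\mathbb S_n$ with diagonal $g$, define

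$$
\operatorname{Lap}(W)=\operatorname{Diag}(W\mathbf 1)-W,\qquad E(G)=\tfrac12(g\mathbf 1^\intercal+\mathbf 1g^\intercal)-G .
$$

The matrix $E(G)$ is hollow, and

$$
\langle\operatorname{Lap}(W),G\rangle=\langle W,E(G)\rangle,\qquad\langle Z_a(y),G\rangle=\langle y,\mathcal A(E(G))\rangle-\langle C(a),E(G)\rangle.\tag{5.1}
$$

### 5.1. Termination is exceptional

**Theorem 5.1.** *Fix any such encoding of the moment relaxation. For almost every $(a,y^0)$ the following holds. If Assumption 1.1 is satisfied and $y^0$ is not dual optimal, then there is $\bar\sigma$ such that every run with $\rho=1$ and $\sigma_0\ge\bar\sigma$ falls under case (b) of Theorem 4.2.*

The exceptional set is described in the next lemma.

**Lemma 5.2.** *Let $\mathcal E$ be the set of $(a,y)$ such that $y=p-\mathcal A(E(G))\ne p$ for some $p\in K_a$ and $G\succeq0$ with $Z_a(p)G=0$ and $Z_a(p)\operatorname{diag}(G)=0$. Then $\mathcal E$ has measure zero.*

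*Proof.* We call $G$ a witness for $(a,y)$. By (5.1), $-\mathcal A(E(G))$ is normal to $K_a$ at $p$ whenever $G\succeq0$ and $Z_a(p)G=0$. Hence $p=p(a,y)$ is the projection of $y$ onto $K_a$.

Suppose that $\mathcal E$ has positive measure. Both $\mathcal E$ and $p$ are semialgebraic. So $\mathcal E$ contains an open ball $\mathcal O$ on which $a\ne0$, $p$ is $C^1$, and $Z:=Z_a(p(a,y))$ has constant rank.

*Step 1: $\ker Z$ is closed under entrywise squares.* Fix $(a,y)\in\mathcal O$ with witness $G$, and let $u\in\ker Z$. For small $t>0$, the point $y-t\mathcal A(E(uu^\intercal))$ has the same projection $p$, and it has a witness $G_t$. Put $G_0=G+tuu^\intercal-G_t$ and $F=E(G_0)$. Then $ZG_0=0$ and $\mathcal A(F)=0$, so $F\in\mathcal H$.

As the rank is constant, the derivative $\dot Z$ in any direction $(\dot a,0)$ satisfies $\langle\dot Z,G_0\rangle=0$. By (5.1), this says that $\sum_\alpha\dot a_\alpha F_{\emptyset\alpha}=0$. So the column of $F$ indexed by $\emptyset$ vanishes. But $ZF=\frac t2Z(u\circ u)\mathbf 1^\intercal$, and therefore $u\circ u\in\ker Z$.

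Thus $\ker Z$ is a subalgebra of $\mathbb R^{\mathcal I}$ containing $\mathbf 1$. It is therefore the space $\mathcal K$ of vectors that are constant on the cells of some partition of $\mathcal I$. By continuity, the partition is the same throughout $\mathcal O$. It has at least two cells, since otherwise $E(G)=0$ and $y=p$. Some cell has at least two elements, since $Z=0$ would force $a=0$.

*Step 2: a dimension count.* Let $\mathcal N=\{\mathcal A(E(G))\mid G\in\mathbb S_n,\ \operatorname{range}G\subseteq\mathcal K\}$. Consider the linear spaces

$$
\mathcal T=\{(a,p)\mid Z_a(p)\mathcal K=0\}\ \subseteq\ \mathcal T'=\{(a,p)\mid u^\intercal Z_a(p)u=0\text{ for all }u\in\mathcal K\}.
$$

The subspace $\mathcal T+(\{0\}\times\mathcal N)$ contains $\mathcal O$, so it is the whole space. By (5.1), $\mathcal T'$ meets $\{0\}\times\mathcal N$ only in zero. Hence $\mathcal T=\mathcal T'$.

*Step 3: the contradiction.* Call $\{\alpha,\beta\}$ an edge if $|\alpha\triangle\beta|=2$. Suppose that two distinct edges join the same two distinct cells. Let $W$ be the hollow matrix with entry $1$ on the first edge, $-1$ on the second, and $0$ elsewhere.

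On hollow matrices in $\mathcal H$, the functional $\langle W,\cdot\rangle$ equals $-\langle C(a),\cdot\rangle$ for some $a$. So $W+C(a)$ differs from some $\mathcal A^*(p)$ by a diagonal matrix, that is, $\operatorname{Lap}(W)=Z_a(p)$. The two edges cancel in the quadratic form on $\mathcal K$, so $(a,p)\in\mathcal T'$. However, they have different endpoints in one of the cells, and $\operatorname{Lap}(W)$ does not annihilate the indicator vector of the other. So $(a,p)\notin\mathcal T$, which is impossible.

It follows that a common neighbor of two distinct elements of a cell lies in that cell. Since $\emptyset$ is adjacent to every pair, a cell with at least two elements contains $\emptyset$ and some pair. It then contains all neighbors of each of its pairs, and so equals $\mathcal I$. This contradicts Step 1. ∎

*Proof of Theorem 5.1.* A feasible matrix of rank one is the moment matrix of one of the $2^q$ sign vectors. Changing signs of variables preserves the form of the encoding, so it suffices to treat the solution $J$.

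Let $(a,y^0)\notin\mathcal E$ satisfy the hypotheses. By (2.4), $\sigma_0\|r^1\|\le R$. If (4.3) failed at $k=1$ along a sequence of runs with $\sigma_0\to\infty$, then $\omega_1\to0$ along that sequence.

Decompose $X^1$ as in (2.2). By Lemma 2.1, $\sigma_0\tau\le R^2/\lambda$. After passing to a subsequence, we have $\sigma_0G\to\hat G\succeq0$, $y^1\to p\in K_a$ and $S\to Z_a(p)$. In particular, $Z_a(p)\hat G=0$.

Let $\hat g=\operatorname{diag}(\hat G)$. From $2w-w\circ w=\operatorname{diag}(G)$ we get $\sigma_0w\to\hat g/2$, and then $\sigma_0(J-X^1)\to E(\hat G)$. Hence $y^0=p-\mathcal A(E(\hat G))$, and $y^0\ne p$. Finally,

$$
\tfrac14\hat g^\intercal Z_a(p)\hat g=\lim\sigma_0^2\varphi(y^1)\le R^2\lim\omega_1^2=0 .
$$

So $(a,y^0)\in\mathcal E$, a contradiction. Thus (4.3) holds for all large $\sigma_0$, and (b) follows. ∎

### 5.2. The rank of the iterates

We now take the default start $y^0=0$ and the orthogonal encoding, as in [16, Section 3]. Here $b=0$ and $\mathcal A^*\mathcal A=\mathcal Q$, the orthogonal projector onto $\mathcal H^\perp$. The cost is $C(a)=-W(a)$, where

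$$
W(a)_{\alpha\beta}=\frac{a_{\alpha\triangle\beta}}{2q}\quad\text{if }|\alpha\triangle\beta|=2,\qquad W(a)_{\alpha\beta}=0\quad\text{otherwise}.
$$

**Theorem 5.3.** *Let $q\ge3$ be odd and $0<\sigma_{\min}\le\sigma_{\max}$. There is a nonempty open set of coefficient vectors $a$ that satisfy Assumption 1.1 and have the following property. For $\rho=1$, $y^0=0$ and arbitrary $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, every subproblem of Algorithm 1 has a unique minimizer, and*

$$
\operatorname{rank}X^k=\frac{(q-1)^2}4+1\qquad\text{for all }k\ge1 .
$$

For $q=119$, for example, $n=7141$ and every iterate has rank $3482$.

Write $q=2d-1$ and split $\{0,\dots,q\}$ into halves $I_1,I_2$ of size $d$. A *cross pair* has one element in each half. Let $\bar a$ equal $1$ on cross pairs and $-q/(q+1)$ on the other pairs. Put $\bar W=W(\bar a)$ and $\bar Z=\operatorname{Lap}(\bar W)$.

Let $V\subseteq\mathbb R^{\mathcal I}$ consist of the vectors supported on cross pairs that, viewed as $d\times d$ matrices, have zero row and column sums. Then $\dim V=(d-1)^2$. We first establish two properties of this instance.

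**Lemma 5.4.** *The matrix $\bar Z$ is positive semidefinite with kernel $\mathbb R\mathbf 1\oplus V$.*

*Proof.* It suffices to consider $u\in\mathbb R^{\mathcal I}$ with $u_\emptyset=0$. Let $F\in\mathbb S_{2d}$ be hollow with $F_{ij}=u_{\{i,j\}}$. Let $D_a\in\mathbb S_{2d}$ be the Laplacian with weights $a_{ij}$. For any $a$,

$$
2q\,u^\intercal\operatorname{Lap}(W(a))u=\sum_{i<j}a_{ij}\Big(F_{ij}^2+\sum_{k\ne i,j}(F_{ik}-F_{jk})^2\Big)=\operatorname{Tr}(FD_aF)-\sum_{i<j}a_{ij}F_{ij}^2.\tag{5.2}
$$

Let $\chi$ equal $1$ on $I_1$ and $-1$ on $I_2$. Then $D_{\bar a}=\frac12I-\frac1{4d}\mathbf 1\mathbf 1^\intercal+\frac{4d-1}{4d}\chi\chi^\intercal$. Let $F_{\rm in}$ be the part of $F$ inside the two halves, and put $\Psi=\|F_{\rm in}\|^2+\|F\chi\|^2$. For $a=\bar a$, the right side of (5.2) equals

$$
\big((4d-1)\Psi-\|F\mathbf 1\|^2\big)/(4d).
$$

In a given row of $F$, let $x$ be the sum over its own half and $x+x'$ the sum over the other half. The Cauchy–Schwarz inequality gives

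$$
(2x+x')^2\le(4d-3)\Big(\frac{x^2}{d-1}+x'^2\Big).
$$

Summing over the rows yields $\|F\mathbf 1\|^2\le(4d-3)\Psi$. So the form is nonnegative, and it vanishes exactly when $\Psi=0$, that is, when $u\in V$. ∎

Let $\mathcal G$ be the space of symmetric matrices with range in $V$, and let $P\in\mathcal G$ be the orthogonal projector onto $V$. Define positive semidefinite operators $\mathbf B,\mathbf H$ on $\mathcal G$ by

$$
\langle\mathbf BG,G'\rangle=\langle\mathcal QE(G),\mathcal QE(G')\rangle,\qquad\langle\mathbf HG,G'\rangle=\tfrac12\operatorname{diag}(G)^\intercal\bar Z\operatorname{diag}(G').
$$

**Lemma 5.5.** *The operator $\mathbf B$ is positive definite, and $P$ is an eigenvector of both $\mathbf B$ and $\mathbf H$. The largest eigenvalue of $\mathbf B^{-1}\mathbf H$ is positive and simple, with eigenvector $P$.*

*Proof.* Suppose that $G\in\mathcal G$ and $E(G)\in\mathcal H$. The symmetric difference of two cross pairs is also that of two non-cross indices, where $E(G)$ vanishes. So $E(G)$ vanishes between cross pairs. Then $u^\intercal Gu=-u^\intercal E(G)u=0$ for all $u\in V$, and $G=0$. Thus $\mathbf B\succ0$.

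Both operators commute with permutations of each half. Averaging over the permutations of $I_1$, or of $I_2$, gives two commuting projectors on $\mathcal G$. Their four joint eigenspaces are invariant under $\mathbf B$ and $\mathbf H$. If both averages of $G$ vanish, then $\operatorname{diag}(G)\in V$ and $\mathbf HG=0$. By symmetry between the halves, it remains to consider $G$ fixed by the permutations of $I_2$.

The standard representation of the symmetric group is absolutely irreducible. By Schur's lemma, such a $G$ has the following form on cross pairs:

$$
G=G_1\otimes\hat\Pi,\qquad\hat\Pi=\frac{dI-\mathbf 1\mathbf 1^\intercal}{d-1},\qquad G_1\in\mathbb S_d,\quad G_1\mathbf 1=0 .
$$

Put $u=\operatorname{diag}(G_1)/2$. Below, the letters $i$ and $j$ refer to $I_1$ and $I_2$, respectively. The entry of $E(G)$ is

- $0$ between two non-cross indices;
- $u_i$ between a non-cross index and $\{i,j\}$;
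- $u_i+u_{i'}-(G_1)_{ii'}\hat\Pi_{jj'}$ between $\{i,j\}$ and $\{i',j'\}$.

In $\bar W$, each cross pair is joined to $q$ non-cross indices with weight $1/(2q)$. Hence

$$
\langle\mathbf HG,G\rangle=d\|u\|^2-\tfrac12\sum_{i<i'}(u_i-u_{i'})^2=\tfrac12\big(d\|u\|^2+(\mathbf 1^\intercal u)^2\big).
$$

Group the entries of $E(G)$ above the diagonal into classes according to $\alpha\triangle\beta$. Then $\frac12\langle\mathbf BG,G\rangle$ is the sum of their squared deviations from the class means.

*Case 1: $G_1=2\hat\Pi$.* Here $G$ is a multiple of $P$ and $u=\mathbf 1$. Only two kinds of class can be nonconstant. Each of the $d(d-1)$ pairs inside a half gives $d-1$ zeros and $d$ entries $2d/(d-1)$. Each of the $\binom d2^2$ sets $\{i,i',j,j'\}$ gives entries $0,e,e$ with $e=2d(d-2)/(d-1)^2$. Therefore

$$
\tfrac12\langle\mathbf BG,G\rangle=\frac{4d^4}{2d-1}+\frac{2d^4(d-2)^2}{3(d-1)^2}\le\tfrac23(d^2+d+4)d^2 .
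$$

So the eigenvalue of $\mathbf B^{-1}\mathbf H$ at $P$ is at least $3/\big(4(d^2+d+4)\big)$.

*Case 2: $\operatorname{Tr}G_1=0$.* Here $\mathbf 1^\intercal u=0$. We keep three kinds of class.

- A class $\{j,j'\}$ has $d-1$ zeros and the entries $2du_i/(d-1)$, $i\in I_1$. These classes contribute $\frac{2d^2}{d-1}\,d\|u\|^2\ge(2d+2)\,d\|u\|^2$.
- A class $\{i,i',i'',j\}$ has entries $u_i,u_{i'},u_{i''}$. These classes contribute $\frac13d(d-2)\cdot d\|u\|^2$.
- A class $\{i,i',j,j'\}$ has entries $0,e_{ii'},e_{ii'}$, where $e_{ii'}=u_i+u_{i'}+(G_1)_{ii'}/(d-1)$. Since $\sum_{i<i'}(u_i+u_{i'})(G_1)_{ii'}=-2\|u\|^2$, we have $\sum_{i<i'}e_{ii'}^2\ge\big(d-2-\frac4{d-1}\big)\|u\|^2$. These classes contribute at least $\frac13(d^2-3d-2)\,d\|u\|^2$.

The total is at least $\frac13(2d^2+d+4)\,d\|u\|^2$. So the eigenvalues of $\mathbf B^{-1}\mathbf H$ on this subspace are at most $3/\big(4(2d^2+d+4)\big)$. This is strictly less than the eigenvalue at $P$. ∎

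*Proof of Theorem 5.3.* Put $W^k=\mathcal A^*(y^k)-C(a)$. These matrices are hollow and satisfy

$$
W^0=W(a),\qquad W^{k+1}=W^k+\sigma_k\mathcal Q(J-X^{k+1}).
$$

Let $E^*$ be the adjoint of $E|_{\mathcal G}$. Then $E^*(W)=P\operatorname{Lap}(W)P$ and $\mathbf B=E^*\mathcal QE$. We construct the run by the implicit function theorem and then verify its optimality.

*Step 1: local coordinates.* Let $P'$ be the orthogonal projector onto $V'=\{u\perp V\mid u_\emptyset=0\}$. By Lemma 5.4, $\bar Z$ is positive definite on $V'$. Given hollow $W$ near $\bar W$ and $G\in\mathcal G$ near $0$, consider unknowns $s$ near $\mathbf 1$ and $U=P'UP$ near $0$. Set

$$
Y=P+U,\qquad X=ss^\intercal+YGY^\intercal,\qquad S=\operatorname{Diag}\big((Ws)_\alpha/s_\alpha\big)-W,
$$

and impose $\operatorname{diag}(X)=\mathbf 1$ and $P'SY=0$.

At the base point, the Jacobian in $(s,U)$ is block triangular with invertible blocks $2I$ and $U\mapsto P'\bar ZU$. So $X$, $S$ and $\Lambda:=Y^\intercal SY\in\mathcal G$ are smooth functions of $(W,G)$. We have $X(W,0)=J$ and $\Lambda(\bar W,0)=0$. At $(\bar W,0)$,

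$$
\dot s=-\tfrac12\operatorname{diag}(\dot G),\qquad\dot S=\operatorname{Lap}(\dot W)-\operatorname{Diag}(\bar Z\dot s),
$$

and therefore

$$
\dot X=-E(\dot G),\qquad\dot\Lambda=E^*(\dot W)+\mathbf H\dot G.\tag{5.3}
$$

The decomposition $\mathbb R^{\mathcal I}=\mathbb Rs\oplus YV\oplus V'$ is orthogonal for the form $S$. Moreover, $Ss=0$ and $S$ is positive definite on $V'$. Consequently, if $\Lambda=0$ and $G$ is positive definite on $V$, then

$$
X\in\mathcal M,\qquad S\succeq0,\qquad SX=0,\qquad\operatorname{rank}X=(d-1)^2+1.\tag{5.4}
$$

*Step 2: one iteration.* Given $W$ and $\sigma$, consider the equations

$$
W^+=W+\sigma\mathcal Q\big(J-X(W^+,G^+)\big),\qquad\Lambda(W^+,G^+)=0.\tag{5.5}
$$

By (5.3), eliminating $W^+$ from their linearization leaves the invertible operator $\sigma\mathbf B+\mathbf H$. So for $W$ near $\bar W$, uniformly in $\sigma\in[\sigma_{\min},\sigma_{\max}]$, there is a solution within $O(\|W-\bar W\|)$ of $(\bar W,0)$. It satisfies

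$$
G^+=-(\sigma\mathbf B+\mathbf H)^{-1}E^*(W-\bar W)+O(\|W-\bar W\|^2).\tag{5.6}
$$

Starting from $W^0=W(a)$, define $(W^{k+1},G^{k+1})$ recursively by (5.5) with $\sigma=\sigma_k$.

Suppose that $k\ge1$ and that $W^{k-1},W^k$ lie within a small distance $\epsilon_1$ of $\bar W$. Then $\Lambda$ vanishes at both $(W^k,G^k)$ and $(W^{k+1},G^{k+1})$. The integral mean value theorem and (5.3) give

$$
0=(E^*+O(\epsilon_1))(W^{k+1}-W^k)+(\mathbf H+O(\epsilon_1))(G^{k+1}-G^k),
$$

$$
W^{k+1}-W^k=\sigma_k(\mathcal QE+O(\epsilon_1))G^{k+1},
$$

where each $O(\epsilon_1)$ is a linear operator. Hence

$$
G^{k+1}=(\mathbf T_{\sigma_k}+O(\epsilon_1))G^k,\qquad\mathbf T_\sigma:=(\sigma\mathbf B+\mathbf H)^{-1}\mathbf H.\tag{5.7}
$$

*Step 3: an invariant cone.* Give $\mathcal G$ the inner product $\langle\mathbf B\,\cdot,\cdot\rangle$. Let $\mathcal C$ be the set of nonzero elements making at most a fixed small angle with $P$, chosen so that all of them are positive definite on $V$.

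Each $\mathbf T_\sigma$ is self-adjoint with spectrum in $[0,1)$. By Lemma 5.5, its largest eigenvalue is positive and simple, with eigenvector $P$. Since $\sigma$ ranges over a compact interval, we can fix $\epsilon_1$ so that every operator in (5.7) maps $\mathcal C$ into itself and has norm at most some $\vartheta<1$.

Let $a'$ equal $0$ on cross pairs and $-1$ on the other pairs. By (5.2), $E^*(W(a'))=-(d/q)P$. For $\epsilon>0$, consider the open set

$$
\mathcal O_\epsilon=\{\bar a+t(a'+a'')\mid0<t<\epsilon,\ \|a''\|<\epsilon\}.
$$

For $a\in\mathcal O_\epsilon$, (5.6) gives $G^1=t(\gamma P+O(\epsilon))$, where $\gamma=\gamma(\sigma_0)$ is positive and bounded away from zero. So $G^1\in\mathcal C$ when $\epsilon$ is small.

If $W^0,\dots,W^k$ lie within $\epsilon_1$ of $\bar W$, then $G^1,\dots,G^{k+1}$ lie in $\mathcal C$ and decay at rate $\vartheta$. Hence $\|W^{k+1}-\bar W\|=O(\epsilon)$, with a constant independent of $k$. For small $\epsilon$, induction shows that the recursion never leaves the neighborhood and that (5.4) holds at every step.

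*Step 4: optimality and uniqueness.* Let $X$ and $S$ correspond to $(W^{k+1},G^{k+1})$. The gradient of the $k$-th subproblem at $X$ is $-W^{k+1}$, which differs from $S$ by a diagonal matrix. So the objective at any $X'\in\mathcal M$ exceeds its value at $X$ by

$$
\langle S,X'\rangle+\tfrac{\sigma_k}2\|\mathcal Q(X'-X)\|^2\ge0 .
$$

Equality forces $F=X'-X$ to be a hollow element of $\mathcal H$ with $SF=0$.

For $S=\bar Z$, such an $F$ has the form $cJ+u\mathbf 1^\intercal+\mathbf 1u^\intercal-G$ with $u\in V$ and $G\in\mathcal G$. Its zero diagonal gives $c=0$ and $F=E(G)$, and then $\mathbf B\succ0$ gives $F=0$. Injectivity of $F\mapsto SF$ on this fixed space persists for $S$ near $\bar Z$. So, for small $\epsilon$, the constructed sequence is the unique run of Algorithm 1.

*Step 5: strict complementarity.* The matrix $P\operatorname{Lap}(\mathcal QE(P))P=\mathbf BP$ is a positive multiple of $P$. By Lemma 5.4, $\operatorname{Lap}(\bar W+t_0\mathcal QE(P))$ is positive semidefinite with kernel $\mathbb R\mathbf 1$ for some small $t_0>0$. The same holds with $W(a)$ in place of $\bar W$ when $a$ is near $\bar a$. Hence Assumption 1.1 holds on $\mathcal O_\epsilon$ for small $\epsilon$, with $y^\star=t_0\mathcal A(E(P))$. ∎

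**Remark 5.6.** The Gaussian instances of [15] fall in this open set with positive probability. On it, no factorization of size below $(q-1)^2/4+1$ solves any subproblem of the run exactly. This is so even though the first-order relaxation is already tight, since $D_{\bar a}$ is positive definite on $\mathbf 1^\perp$. The theorem concerns exact rank. All but one eigenvalue of $X^k$ tend to zero, so a truncation rule eventually discards them.

## 6. Conclusions

Keeping the unit diagonal in the subproblem gives the dual solution set an interior, and the step length decides whether the ALM benefits from it. With large penalties, every step length in $(1,2]$ produces an exact solution after an explicitly bounded number of iterations. On BQP relaxations with large penalties, the classical step almost never does. Its iterates can also keep rank about $n/2$ forever.

Our results concern exactly solved subproblems. They suggest that the dives reported in [15, 16] come from inexact inner solves, which can carry the multiplier into the interior of $K$, but we have not proved this for those solvers. Two further questions remain open: whether Theorem 5.1 holds for every initial penalty, and how far the penalty threshold and the factor $n$ in Theorem 3.1 can be reduced.
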